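# A One-Orbit Theorem for Group Equivariant Convolution Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wigner-Eckart theorem of Lang and Weiler describes the $G$-steerable kernels on a single orbit $X$ of a compact group $G\le \mathrm O(d)$. We ask whether one orbit, carrying finitely many harmonics, suffices for a convolution that loses no information. It always does. Every $G$ has a finite band-limit at which the convolution on any orbit has a compactly supported steerable left inverse. The proof rests on a lower bound for exponential integrals over $G$ that holds at all complex frequencies. We then show that the inverse can be supported on the reflected orbit $-X$, the smallest conceivable support, if and only if the Euler characteristic of $X$ is nonzero. Finally, for the adjoint representation of a simple group, the optimal band-limit is the number of positive roots.

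## 1 Introduction

Waves in three dimensions carry their information on spheres. Kirchhoff's formula gives the state at a later time through integrals over spheres of one fixed radius, and reversing time recovers the initial state from integrals of the same kind. The plain spherical mean cannot be reversed, since it annihilates every plane wave whose wavelength divides the diameter. Some angular information has to be kept as well.

Steerable CNNs keep angular information by design. Lang and Weiler (2021) determined the steerable kernels of every compact group $G$ by working on one orbit at a time, where they expand the kernel in harmonic basis functions. An implementation selects finitely many orbits and finitely many harmonics. It is natural to ask how small this selection can be before the layer discards part of its input.

For spheres, Bessel functions give the answer. A general orbit, however, may have high codimension, and its Fourier transform has caustics and no closed form. We answer the question for all compact groups. Our contributions are as follows:

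- **One orbit suffices.** Theorem 4.1 gives a band-limit, depending only on $G$, at which the convolution on any single orbit is undone by a compactly supported steerable convolution.
- **Topology decides whether the inverse lives on one orbit too.** By Theorem 4.3, this is possible exactly when $\chi(X)\neq0$.
- **The band-limit can be large.** Theorem 4.4 computes it for adjoint representations and identifies the regular orbits that are hardest to invert.

**Outline.** Section 2 explains how single-orbit convolutions lose information, and Section 3 fixes the definitions. Section 4 states the results with short proof sketches. Earlier work and examples follow in Sections 5 and 6. The appendix contains the full proofs.

## 2 Single-Orbit Convolutions and their Blind Spots

Throughout, $G\le \mathrm O(d)$ is a closed subgroup and $X=Gx_0$ is an orbit of radius $r=|x_0|$, with invariant probability measure $dx$. Feature types are nonzero finite-dimensional real or complex representations. Feature fields are arbitrary distributions on $\mathbb R^d$, with no growth condition.

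**Kernels and Symbols.** A *steerable kernel* is a compactly supported distribution $K$ with values in $\operatorname{Hom}(V_{\rm in},V_{\rm out})$ such that $K(gx)=\rho_{\rm out}(g)K(x)\rho_{\rm in}(g)^{-1}$. A steerable function on $X$ is identified with the measure $K(x)\,dx$. The convolution and its *symbol* are
$$(K\star f)(z)=\int K(x)f(z+x)\,dx,\qquad \widetilde K(\zeta)=\int K(x)e^{\zeta\cdot x}\,dx\quad(\zeta\in\mathbb C^d),$$
where the dot product is bilinear. Composing convolutions multiplies their symbols. We call $K'$ a *left inverse* of $K$ if $K'\star(K\star f)=f$ for all $f$, that is, if $\widetilde{K'}\widetilde K=\mathrm{id}$.

**The Isotropic Kernel.** The constant kernel on $X$ has symbol
$$\phi(\zeta)=\int_Xe^{\zeta\cdot x}\,dx.$$
An entire function of exponential type without zeros is the exponential of an affine function. Hence $\phi$ has a zero $\zeta$ unless $X$ is a point, and the kernel annihilates the plane wave $e^{\zeta\cdot z}$.

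**The Sphere.** On $X=S^2$ we have $\phi=\sinh\omega/\omega$ with $\omega^2=\zeta\cdot\zeta$. The identity $\cosh^2\omega-\sinh^2\omega=1$ becomes
$$f(z)=\int_{S^2}\!\int_{S^2}\big[(1+x\cdot\nabla)(1-y\cdot\nabla)-\nabla^2\big]f(z+x-y)\,dx\,dy. \tag{1}$$
The bracket is affine in $x$. The harmonics of degrees $0$ and $1$ on one sphere therefore determine $f$, and the reconstruction again uses only one sphere. We will generalize both properties.

## 3 Building Blocks of Invertible Layers

**Band-Limits.** The polynomials on $X$ form a dense subspace of $L^2(X)$ that is a union of finite-dimensional representations. By the Peter-Weyl theorem, the isotypic components of $L^2(X)$ are finite-dimensional. So the polynomials on $X$ are exactly the $G$-finite functions, that is, the finite combinations of harmonic basis functions. In particular, steerable functions on $X$ have polynomial entries.

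We measure the band-limit by polynomial degree. On spheres this is the usual angular frequency.

**Definition 3.1 (Full Kernel of Band-Limit $L$).** Let $Y=(Y_1,\dots,Y_p)^\top$ be a real orthonormal basis of the polynomials of degree at most $L$ on $X$. Then $Y(gx)=\rho_L(g)Y(x)$ for an orthogonal representation $\rho_L$. For an input type $V$, put
$$K_L:X\to\operatorname{Hom}(V,V\otimes\mathbb R^p),\qquad K_L(x)v=v\otimes Y(x).$$

Every steerable kernel on $X$ with input type $V$ and entries of degree at most $L$ is $K_L$ followed by an intertwiner. Thus $K_L$ carries the same information as all Wigner-Eckart basis kernels of that band-limit together. It annihilates $e^{\zeta\cdot z}v$, for $v\ne0$, exactly when $\phi$ vanishes at $\zeta$ to order greater than $L$.

**Reduction to a Scalar Equation.** Neither the input type nor the steerability of the inverse causes any difficulty.

**Lemma 3.2.** *Let $\Sigma\subset\mathbb R^d$ be compact and $G$-invariant. Then $K_L$ has a steerable left inverse supported in $\Sigma$ if and only if*
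$$\textstyle\sum_a h_a\widetilde Y_a=1 \tag{2}$$
*for some symbols $h_a$ of complex distributions supported in $\Sigma$.*

*Proof.* Taking the normalized trace over $V$ turns a left inverse into a solution of (2). Conversely, we may replace the distributions in (2) by their real parts. If the row vector $h(\zeta)$ solves (2), so does $h(g\zeta)\rho_L(g)$. Averaging over $G$ gives a steerable solution, which we tensor with $\mathrm{id}_V$. ∎

The support of a left inverse must meet $-X$, since the composed kernel is the point mass at $0$. The support of a steerable left inverse therefore contains $-X$.

## 4 A One-Orbit Theorem for $G$-steerable Kernels

**Theorem 4.1 (One-Orbit Theorem).** *For every compact $G\le\mathrm O(d)$ there is an integer $L$ with the following property. On every orbit $X$ and for every input type, $K_L$ has a steerable left inverse supported in the closed ball of radius $(2d+2)r$.*

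The analytic content is the following inequality. It bounds how much cancellation can occur simultaneously in a fixed number of exponential integrals.

**Theorem 4.2 (Uniform Lower Bound).** *There are constants $L,N,C$, depending only on $G$, such that for every $Z\in\mathbb C^{d\times d}$ the function $\varphi(g)=\operatorname{tr}(Z^\top g)$ satisfies*
$$\max_{0\le k\le L}\Big|\int_G\varphi^ke^{\varphi}\,dg\Big|\ \ge\ C^{-1}(1+|Z|)^{-N}\exp\big(\min_G\operatorname{Re}\varphi\big).$$

*Sketch of both proofs.* The Cauchy transform $\int_G(u-\varphi)^{-1}dg$ solves a Picard-Fuchs equation in $u$ whose coefficients obey bounds uniform in $Z$. The function $E(u)=\int_Ge^{\varphi-u}(u-\varphi)^{-1}dg$ solves the same equation up to a term that is linear in finitely many of the moments $\int\varphi^ke^\varphi$. If these were all small, $E$ would be small on a contour around $\varphi(G)$. But its contour integral is $2\pi i$. Skoda's division theorem then yields (2). See Appendix A.

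Next we determine when the inverse has minimal support, as it does in (1).

**Theorem 4.3 (Inversion on the Reflected Orbit).** *For an orbit $X$, the following are equivalent:*

1. *For some $L$, the kernel $K_L$ has a steerable left inverse supported on $-X$.*
2. *There is a polynomial $P$ such that*
$$\int_X\!\int_XP(\zeta,x,y)\,e^{\zeta\cdot(x-y)}\,dx\,dy=1\qquad\text{for all }\zeta\in\mathbb C^d. \tag{3}$$
3. *The Euler characteristic $\chi(X)$ is nonzero.*

*When these hold, the least possible degree of $P$ in $\zeta$ is $\dim X$.*

By Hopf and Samelson (1941), condition 3 means that the stabilizer of $x_0$ contains a maximal torus of $G$.

*Sketch.* The phase $\zeta\cdot(x-y)$ vanishes on the diagonal. A resolution of the diagonal therefore gives a matrix factorization of the phase. Its Chern character has the form of the integrand in (3), and its integral is a nonzero multiple of $\chi(X)$. Conversely, stationary phase turns (3) into a signed sum over the critical points of a height function. Within each component of $X$ the summands are Galois conjugates, so their trace contains the factor $\chi(X)$. See Appendix B.

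For the last result, let a compact connected simple group act on its Lie algebra $\mathfrak g\cong\mathbb R^d$. Let $\mathfrak t$ be a Cartan subalgebra and $n_+$ the number of positive roots. The orbit of $x_0\in\mathfrak t$ is *regular* if no root vanishes at $x_0$. It is *integral* if $x_0\cdot\alpha^\vee\in\mathbb Z$ for every coroot $\alpha^\vee$.

**Theorem 4.4 (Optimal Band-Limit for Adjoint Orbits).** *For the adjoint representation, the least $L$ in Theorem 4.1 is $n_+$. On a regular orbit, $K_{n_+-1}$ annihilates some plane wave if and only if a positive multiple of the orbit is integral. In that case the wave can be chosen bounded.*

The proof, in Appendix C, uses Harish-Chandra's integral formula.

**Remark 4.5.** Theorem 4.1 gives more than injectivity. The input near a point is determined by the output within a bounded distance of that point. Moreover, estimate (7) below and Plancherel's theorem give $\|f\|_{H^{-N-L}}\le C\|K_L\star f\|_{L^2}$ for $f\in L^2$, with $C$ depending on $G$ and $r$.

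## 5 Related Work

Steerable CNNs were introduced by Cohen and Welling (2017). Their kernel spaces were determined for $\mathrm{SO}(3)$ by Weiler et al. (2018) and for all compact groups by Lang and Weiler (2021). Cesa et al. (2022) construct band-limited bases for general subgroups of $\mathrm O(d)$, Jenner and Weiler (2022) admit distributional kernels, and Garbarz (2026) gives another construction of kernel bases. These works parameterize the layers, while our question concerns their inversion.

The closest results belong to the Pompeiu problem. Zalcman (1972, 1973) proved two-radius theorems and studied weighted circular means. Berenstein, Taylor and Yger (1983) gave explicit deconvolution formulas. Hörmander (1967) showed that compactly supported deconvolvers exist exactly when the symbols satisfy a lower bound like (7). Volchkov (2003) and Volchkova and Volchkov (2023) treat many further problems for spheres and balls. Christensen, Gonzalez and Kakehi (2017) study surjectivity of orbital means on symmetric spaces. For spheres, invertibility at band-limit one follows from classical facts on Bessel functions, and we do not claim it as new. We know of no earlier version of Theorems 4.1–4.4 for general orbits.

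Our Lemma A.1 is a form of the bounded-slope principle of Grigoriev, developed by Binyamini, Novikov and Yakovenko (2010, §3.4) to count zeros of Abelian integrals. We prove the version we need. Kisunko (2008) and Batenkov and Binyamini (2013) use differential equations for Cauchy transforms to bound the number of vanishing moments. Theorem 4.2 instead bounds exponentially twisted moments from below, uniformly in the complex frequency.

Identity (3) is related to quadratic relations between periods (Fresán, Sabbah and Yu, 2020). We construct it from the higher homotopies of Shamash and Eisenbud (Eisenbud, 1980) and the superconnections of Quillen (1985). Chern characters of matrix factorizations were developed by Polishchuk and Vaintrob (2012) and by Brown and Walker (2018).

## 6 Example Applications

**Rotations.** For $G=\mathrm{SO}(d)$ and $X=S^{d-1}$, an inverse supported on the sphere exists exactly when $d$ is odd. This is the parity familiar from Huygens' principle. A planar harmonic network on one ring can thus be inverted locally, but at no band-limit by a kernel on that ring.

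**Finite Groups.** Here $\chi(X)=|X|$. Polynomials of degree $|X|-1$ interpolate on $X$, and the inverse is a combination of shifts.

**Quadrupoles.** Let $\mathrm{SO}(3)$ act on traceless symmetric $3\times 3$ matrices. A nonzero matrix with a repeated eigenvalue has orbit $\mathbb{RP}^2$, so the inverse can be supported on one orbit. For distinct eigenvalues the orbit is three-dimensional and has $\chi=0$, so a larger support is necessary.

**Special Unitary Groups.** For $\mathrm{SU}(k)$ acting on its Lie algebra, the optimal band-limit is $k(k-1)/2$. On the orbit of $i\operatorname{diag}(1,0,-1)$ in $\mathfrak{su}(3)$, all harmonics of degree at most two miss a common bounded wave, whereas degree three permits exact reconstruction.

## 7 Conclusions and Future Work

A single orbit with a finite band-limit supports an invertible steerable layer for every compact group. The Euler characteristic of the orbit decides whether the inverse can be equally thin.

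Two quantitative questions remain open. Our general $L$ is read off from a Picard-Fuchs operator, and we do not know whether it can be bounded in terms of $d$ alone. When $\chi(X)=0$, we do not know whether the radius $(2d+2)r$ can be lowered to $r$. All results concern continuous space, and discretized layers need a separate analysis.

# Appendix

## A Proof of the One-Orbit Theorem

### A.1 A Differential Equation with Uniform Bounds

Write $\varphi_Z(g)=\operatorname{tr}(Z^\top g)$ and
$$R(u,Z)=\int_G\frac{dg}{u-\varphi_Z(g)},\qquad u\notin\varphi_Z(G).$$

We use the regularity of the Gauss-Manin connection (Deligne, 1970, II.6–7) in the following form. Consider a smooth morphism from an affine variety to $\mathbb C^k$. Over a dense Zariski open set $B$, the relative algebraic de Rham cohomology is a vector bundle whose fibers are the singular cohomology groups of the fibers. Its Gauss-Manin connection $\nabla$ is algebraic and regular. Regularity implies that the periods of an algebraic section grow at most polynomially in sectors along any holomorphic map from a punctured disc to $B$ that is meromorphic at the puncture.

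**Lemma A.1.** *There are a nonzero polynomial $\Delta(u,Z)$ divisible by $u$, a constant $C$, and an operator*
$$D=\partial_u^\ell+b_1\partial_u^{\ell-1}+\dots+b_\ell,\qquad \ell\ge1,$$
*with all $\Delta b_j$ polynomial, such that the following holds on $\{\Delta\neq0\}$. We have $DR=0$ wherever $R$ is defined, and*
$$|b_j(u,Z)|\le C\operatorname{dist}(u,S_Z)^{-j},\qquad S_Z=\{u:\Delta(u,Z)=0\}. \tag{4}$$

*Proof.* **Construction.** Let $G_{\mathbb C}$ be the complexification of $G$. Haar measure is the restriction of a left-invariant algebraic top form $\omega$ on $G_{\mathbb C}$. Apply the regularity theorem to the family with fibers $G_{\mathbb C}\setminus\{\varphi_Z=u\}$, and let $\theta$ be the class of $\omega/(u-\varphi_Z)$. Its period over the cycle $G$ is $R$, so $\theta\ne0$.

Let $D$ be the monic operator of least order over $\mathbb C(u,Z)$ that annihilates $\theta$ when $\partial_u$ acts as $\nabla_u$. Then $D$ annihilates every period of $\theta$, including $R$. Shrink $B$ to a set $\{\Delta\neq0\}$ such that $u$ divides $\Delta$, each $\Delta b_j$ is polynomial, and $\theta,\dots,\nabla_u^{\ell-1}\theta$ are independent at every point.

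Let $\Pi$ be the multivalued vector of periods of $\theta$ over a basis of homology. Then $D\Pi=0$, and $\Pi,\dots,\partial_u^{\ell-1}\Pi$ are pointwise independent.

**Reduction to an arc.** Suppose that (4) fails for some $j$, and put $\varrho=\operatorname{dist}(u,S_Z)$. The function $|b_j|\varrho^j$ is semialgebraic on $B$. It therefore tends to infinity along a semialgebraic arc $(u(s),Z(s))$ as $s\downarrow0$. After replacing $s$ by a power, $u(s)$, $Z(s)$ and $\varrho(s)$ extend meromorphically to a complex neighborhood of $s=0$. Set
$$\Phi(s,v)=\big(u(s)+\varrho(s)v,\ Z(s)\big).$$

Write $\Delta\circ\Phi=s^k\Delta_0(s,v)$, with $\Delta_0$ holomorphic and $\Delta_0(0,\cdot)\not\equiv0$. For small real $s>0$, the function $\Delta_0(s,\cdot)$ has no zero in $|v|<1$. By Hurwitz's theorem, neither has $\Delta_0(0,\cdot)$. Hence $\Delta_0$ has no zero on some bidisc $\mathcal B=\{|s|<\varepsilon,\ |v|<1/2\}$, and $\Phi$ maps $\mathcal B\setminus\{s=0\}$ into $B$.

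Each $\beta_i=\varrho^i\,b_i\circ\Phi$ is thus a power of $s$ times a holomorphic function on $\mathcal B$. The entries of $\Pi\circ\Phi$ solve
$$\partial_v^\ell h+\beta_1\partial_v^{\ell-1}h+\dots+\beta_\ell h=0. \tag{5}$$

**Removing the pole.** Choose a constant matrix $\Gamma$ such that $s^\Gamma(\Pi\circ\Phi)$ is single-valued. By regularity, it is meromorphic at $s=0$ for each fixed $v$. Its Laurent coefficients are holomorphic in $v$. Choosing $v$ outside the countably many zeros of the nonzero coefficients shows that the pole order is bounded. After multiplying by a power of $s$, suitable entries give $\ell$ solutions of (5) that are holomorphic on $\mathcal B$ and have nonzero Wronskian.

Among all such $\ell$-tuples, choose one whose Wronskian vanishes to the least order along $s=0$. This order is zero. Otherwise the solutions would be linearly dependent at $s=0$, so a constant combination of them would be divisible by $s$. Dividing it by $s$ would lower the order.

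Cramer's rule now shows that every $\beta_i$ is holomorphic near some point $(0,v_0)$. It therefore has no pole along $s=0$ and is holomorphic on $\mathcal B$. This contradicts $|\beta_j(s,0)|\to\infty$. ∎

### A.2 Proof of Theorem 4.2

Let $m=\deg_u\Delta$ and $L=m-1$. Both sides of the inequality are continuous in $Z$, so we may assume $\Delta(\cdot,Z)\not\equiv0$. Then $S=S_Z$ contains $0$ and has at most $m$ points. Constants below depend only on $G$. Put
$$\mu_k=\int_G\varphi^ke^\varphi\,dg,\qquad M=\max_{k<m}|\mu_k|,\qquad T=\max_G|\varphi|,\qquad \beta=\min_G\operatorname{Re}\varphi,$$
and
$$F(u)=\int_G\frac{e^{\varphi}}{u-\varphi}\,dg,\qquad E(u)=e^{-u}F(u).$$

**Step 1: the inhomogeneous term.** Let $A_0(u)=\prod_i(u-s_i)$ be the monic scalar multiple of $\Delta(\cdot,Z)$, and put $A_j=A_0b_j$. By (4), these polynomials have degree at most $m$. Since $E-R$ is entire and $DR=0$, the function
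$$q=e^uA_0\,DE=\sum_{j=0}^\ell A_j(\partial_u-1)^{\ell-j}F$$
extends to an entire function. Near infinity, $F=\sum_k\mu_ku^{-k-1}$. Thus $q$ is a polynomial of degree less than $m$. Its coefficients are fixed bilinear expressions in $\mu_0,\dots,\mu_{m-1}$ and the coefficients of the $A_j$.

Some circle about $0$ with radius in $[1,2m+2]$ has distance at least $1$ from $S$. On this circle $|A_j|\le C|A_0|$. By Cauchy's estimates, all coefficients of the $A_j$ have modulus at most $C\prod_i(1+|s_i|)$.

If $|u-s_i|\ge1$, then $1+|s_i|\le(2+|u|)|u-s_i|$. Dividing $q$ by $e^uA_0$ therefore gives
$$|DE(u)|\le CM(2+|u|)^{2m}e^{-\operatorname{Re}u}\qquad\text{whenever }\operatorname{dist}(u,S)\ge1. \tag{6}$$

**Step 2: the contour.** Choose four lines, each at distance at least $1$ from $S$:

- a vertical line with real part in $[\beta-2m-2,\ \beta-1]$;
- a vertical line with real part in $[T+1,\ T+2m+2]$;
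- two horizontal lines, with imaginary parts in $\pm[T+1,\ T+2m+2]$.

This is possible because each point of $S$ excludes an interval of length $2$. The lines bound a rectangle whose interior contains $\varphi(G)$.

Let $\gamma$ be the unit-speed path that comes from $+\infty$ along the upper line, reaches the upper right corner at time $0$, and then runs once counterclockwise around the rectangle. Put $\varrho(t)=\operatorname{dist}(\gamma(t),S)$. This function is $1$-Lipschitz, and $1\le\varrho\le|\gamma|$.

On a segment of length $a$ in one of the four lines, the integral of $|u-s_i|^{-1}$ is at most $2\log(1+a)$. Hence
$$\int_{t}^{\tau}\frac{dt'}{\varrho(t')}\le C\log(1+\tau-t)\qquad(t\le\tau).$$

**Step 3: propagation.** Define a vector $y$ by $y_k=\varrho^kE^{(k)}(\gamma)$ for $0\le k<\ell$. By (4), almost everywhere
$$|y'|\le C|y|/\varrho+\varrho^{\ell-1}|DE(\gamma)|.$$
The vector $y(t)$ decays exponentially as $t\to-\infty$. Gronwall's inequality and Step 2 therefore give
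$$|y(\tau)|\le\int_{-\infty}^{\tau}(1+\tau-t)^C\,|\gamma(t)|^{\ell-1}\,|DE(\gamma(t))|\,dt.$$

For $t\le0$ we have $e^{-\operatorname{Re}\gamma(t)}\le e^{-\beta-|t|}$. On the rectangle, whose length is at most $C(1+T)$, we have $e^{-\operatorname{Re}\gamma}\le Ce^{-\beta}$. So (6) implies $|E|\le CM(1+T)^Ce^{-\beta}$ on the rectangle. By the residue theorem,
$$1=\Big|\frac1{2\pi i}\oint E(u)\,du\Big|\le CM(1+T)^Ne^{-\beta}.$$
Since $T\le\sqrt d\,|Z|$ in the Frobenius norm, this proves the theorem. ∎

### A.3 Construction of the Inverse

Take $Z=\zeta x_0^\top$, so that $\varphi(g)=\zeta\cdot gx_0$. For $k\le L$, the function $(\zeta\cdot x)^k$ is a combination of the $Y_a$ with $L^2$-norm at most $(r|\zeta|)^k$. Theorem 4.2 and Bessel's inequality give
$$C^{-1}(1+r|\zeta|)^{-N-L}e^{-r|\operatorname{Re}\zeta|}\ \le\ |\widetilde Y(\zeta)|\ \le\ e^{r|\operatorname{Re}\zeta|}. \tag{7}$$

We use the following case of the division theorem of Skoda (1972). Let $F$ be a finite tuple of entire functions on $\mathbb C^d$, let $\psi$ be plurisubharmonic, and let $\kappa>2d$. If $\int|F|^{-\kappa-2}e^{-\psi}<\infty$, then there is an entire tuple $h$ with $\sum h_aF_a=1$ and $\int|h|^2|F|^{-\kappa}e^{-\psi}<\infty$.

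Choose $F=\widetilde Y$, $\kappa=2d+1$ and
$$\psi=(2d+3)r|\operatorname{Re}\zeta|+N'\log(1+|\zeta|^2).$$
For large $N'$, the lower bound in (7) verifies the hypothesis. The upper bound and the mean value inequality on unit balls then yield
$$|h(\zeta)|\le C'(1+|\zeta|)^{N'}e^{(2d+2)r|\operatorname{Re}\zeta|}.$$
By the Paley-Wiener-Schwartz theorem, the $h_a$ are symbols of distributions supported in the ball of radius $(2d+2)r$. Lemma 3.2 completes the proof of Theorem 4.1. ∎

## B Proof of the Euler Characteristic Criterion

Let $n=\dim X$, and let $H$ be the stabilizer of $x_0$.

### B.1 Conditions 1 and 2 Are Equivalent

Given (3), write $P=\sum_aY_a(x)P_a(\zeta,y)$ on $X\times X$, with $L$ sufficiently large. The functions $h_a=\int_XP_a(\zeta,y)e^{-\zeta\cdot y}dy$ solve (2) and are symbols of distributions supported on $-X$. Lemma 3.2 gives condition 1.

Conversely, assume condition 1. By Lemma 3.2 we may take the input type to be trivial. A distribution of order at most $k$ supported on the submanifold $-X$ is a sum of derivatives, of order at most $k$, of distributions on $-X$ (Hörmander, 1983, Theorem 2.3.5). The components of the inverse thus lie in the image of the equivariant map
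$$\mathbb C[\partial]_{\le k}\otimes\mathcal D'(-X)\to\mathcal D'(\mathbb R^d).$$

Averaging a preimage over $G$ gives an equivariant distribution on $-X$ with values in a finite-dimensional representation. By transitivity it is a smooth steerable function, so its entries are polynomials. The symbols $h_a$ therefore have the form above, and (2) becomes (3).

### B.2 A Nonzero Euler Characteristic Is Sufficient

**The variety.** Pass to the finite cover $M=G/H^0$ of $X$, where $H^0$ is the identity component of $H$. Then $\chi(M)\neq0$. The algebra $A$ of $G$-finite complex functions on $M$ is the coordinate ring of the smooth affine variety $M_{\mathbb C}=G_{\mathbb C}/H^0_{\mathbb C}$. In this variety, $M$ is a totally real submanifold with normal bundle $iTM$.

Since $H^0$ is compact and connected, $M_{\mathbb C}$ carries a nowhere vanishing invariant algebraic $n$-form $\mathrm{vol}$. We normalize it to induce the invariant probability measure on $M$, and use it to orient $M$. The coordinates of the map $M\to X\subset\mathbb R^d$ belong to $A$.

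**A matrix factorization.** Put $\mathcal A=A\otimes A$, and view $A$ as the $\mathcal A$-module of the diagonal. The ring $\mathcal A$ is regular, so $A$ has a finite resolution $(E_\bullet,Q_0)$ by finitely generated projective modules. The element $w=\zeta\cdot(x-y)$ of $\mathcal A[\zeta]$ annihilates $A[\zeta]$. Multiplication by $w$ on $E_\bullet[\zeta]$ is therefore null-homotopic:
$$Q_0Q_1+Q_1Q_0=w.$$

Inductively, for $k\ge2$, choose $Q_k$ of homological degree $2k-1$ with
$$Q_0Q_k+Q_kQ_0=-\sum_{i=1}^{k-1}Q_iQ_{k-i}.$$
This is possible because the right side commutes with $Q_0$ by the preceding relations, and a chain map of positive homological degree on a projective resolution is null-homotopic. By taking homogeneous parts, we make each $Q_k$ homogeneous of degree $k$ in $\zeta$. The finite sum $Q=\sum_kQ_k$ is an odd endomorphism with $Q^2=w$.

**Its Chern character.** Choose algebraic connections on the bundles $E_i$, which exist by projectivity, and let $\nabla$ be their sum. By Quillen (1985), for fixed $\zeta$ the supertrace
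$$\operatorname{str}\exp\big((\nabla+Q)^2\big)=e^{w}\operatorname{str}\exp\big([\nabla,Q]+\nabla^2\big)$$
is a closed form cohomologous to $\operatorname{str}\exp(\nabla^2)$. The last exponential in the display is a finite sum, since its argument has positive form degree. The component of degree $2n$ is thus $e^wP_0\,\mathrm{vol}_x\wedge\mathrm{vol}_y$ for some $P_0\in\mathcal A[\zeta]$. Integration gives
$$\int_M\!\int_MP_0\,e^w\,dx\,dy=(-2\pi i)^n\Big\langle\sum_i(-1)^i\operatorname{ch}_n(E_i),\,[M\times M]\Big\rangle.$$

The class $\sum_i(-1)^i\operatorname{ch}_n(E_i)$ is the class of the diagonal of $M_{\mathbb C}$. This is the leading term of the Grothendieck-Riemann-Roch theorem (Fulton, 1998, Chapters 15 and 19). Up to sign, its value on $M\times M$ is the self-intersection number of $M$ in $M_{\mathbb C}$. That number is the Euler number of $iTM$, which is $\pm\chi(M)\ne0$.

Average $P_0$ over the finite group $H/H^0$ in each variable, and divide by this nonzero constant value of the integral. The coefficients become sums of products of $G$-finite functions on $X$, hence polynomials. This proves (3).

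**The degree.** Only products of homological degree zero contribute to the supertrace. If such a product has $j\le2n$ factors $[\nabla,Q_{k_i}]$, then $\sum_i(2k_i-1)=0$. Its degree in $\zeta$ is $\sum_ik_i=j/2\le n$.

No smaller degree is possible. Choose a real $\xi$ for which $\xi\cdot x$ is a Morse function on $X$. By stationary phase, the left side of (3) at $\zeta=it\xi$ is $O(t^{\deg_\zeta P-n})$.

### B.3 A Nonzero Euler Characteristic Is Necessary

Assume (3). We may suppose $n\ge1$.

**Stationary phase.** By Sard's theorem, there is an open ball $U\subset\mathbb R^d$ such that $x\mapsto\xi\cdot x$ is a Morse function on $X$ for all $\xi\in U$. Its critical points $x_a(\xi)$ are analytic and semialgebraic in $\xi$, with constant Morse indices $\iota_a$. The critical values $\lambda_a(\xi)$ have the distinct gradients $x_a(\xi)$. After shrinking $U$, they are pairwise distinct.

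Put $\zeta=it\xi$ in (3) and let $t\to\infty$. The critical point $(x_a,x_b)$ contributes $e^{it(\lambda_a-\lambda_b)}$ times an asymptotic series in decreasing powers of $t$ (Hörmander, 1983, Theorem 7.7.5). The exponents are integers because $X\times X$ has even dimension. Let $c_a(\xi)$ be the coefficient of $t^0$ at $(x_a,x_a)$. Uniqueness of such expansions gives
$$\textstyle\sum_ac_a(\xi)=1. \tag{8}$$

To compute $c_a$, choose any $g$ with $gx_0=x_a(\xi)$. In both factors use the chart $v\mapsto g\exp(v)x_0$, where $v$ lies in a fixed complement of the Lie algebra of $H$. The density of $dx$ in this chart does not depend on $g$. All Taylor coefficients of the phase and of $P$ are polynomial in $(g,\xi,t)$.

Let $B(g,\xi)$ be the Hessian of $\xi\cdot g\exp(v)x_0$ at $v=0$. The Hessian of the full phase is $B\oplus(-B)$, which has signature zero. Apart from a fixed constant and a power of $t$, the stationary phase prefactor is thus $|\det B|^{-1}=(-1)^{\iota_a}/\det B$. The remaining factors are universal polynomials in the Taylor coefficients and the entries of $B^{-1}$. Hence there are a polynomial $J$ and an integer $k\ge0$, both independent of $a$, such that
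$$e_a(\xi):=(-1)^{\iota_a}c_a(\xi)=\frac{J(g,\xi)}{(\det B(g,\xi))^k}\qquad\text{whenever }gx_0=x_a(\xi).$$

**Galois conjugacy.** The real and imaginary parts of $e_a$ are analytic and semialgebraic, so $e_a$ is algebraic over $\mathbb C(\xi)$. Let $F_a(\xi,T)$ be its minimal polynomial, with denominators cleared.

Suppose that $x_a$ and $x_b$ lie in the same component of $X$. Let $G'$ be a component of $G$ that maps onto it, and let $\mathcal N$ be the normal space of $X$ at $x_0$. For $(g,\nu)\in G'\times\mathcal N$, put $\xi=g\nu$. Then $gx_0$ is a critical point of $\xi\cdot x$.

After multiplication by a power of $\det B$, the expression $F_a\big(\xi,J/(\det B)^k\big)$ is analytic on the connected manifold $G'\times\mathcal N$. It vanishes on the nonempty open set where $\xi\in U$ and $gx_0=x_a(\xi)$. It therefore vanishes identically, and so $F_a(\xi,e_b(\xi))=0$. Thus $e_a$ and $e_b$ have the same minimal polynomial.

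**Taking the trace.** Let $\mathcal F$ be the finite extension of $\mathbb C(\xi)$ generated by all $e_a$, inside the field of meromorphic functions on $U$. We have shown that the trace of $e_a$ depends only on the component $X'$ containing $x_a$. Call it $\tau_{X'}$. Taking the trace of (8) and applying the Morse formula for the Euler characteristic gives
$$[\mathcal F:\mathbb C(\xi)]=\sum_{X'}\tau_{X'}\sum_{x_a\in X'}(-1)^{\iota_a}=\sum_{X'}\tau_{X'}\,\chi(X').$$
So some $\chi(X')$ is nonzero. All components are diffeomorphic, and hence $\chi(X)\neq0$. This proves Theorem 4.3. ∎

## C The Optimal Band-Limit for Adjoint Orbits

Take $x_0\in\mathfrak t$. Let $W$ be the Weyl group and $\epsilon$ its sign character. On $\mathfrak t_{\mathbb C}$, put $\varpi(\zeta)=\prod_{\alpha>0}\alpha\cdot\zeta$ and $\Psi=\varpi\phi$. Since $\phi(0)=1$, the function $\Psi$ vanishes at $0$ to order exactly $n_+$. We use three facts.

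**(i)** For regular $x_0$, the formula of Harish-Chandra (1957) reads
$$\Psi(\zeta)=c\sum_{w\in W}\epsilon(w)e^{wx_0\cdot\zeta},\qquad c\ne0.$$
Hence $q(\partial)\Psi=q(x_0)\Psi$ for every $W$-invariant polynomial $q$. By continuity, this last identity holds for all $x_0$.

**(ii)** By Chevalley's theorem, $\mathbb C[\mathfrak t]$ has a homogeneous basis over the invariants. The basis elements have degree at most $n_+$, and exactly one has degree $n_+$.

**(iii)** Every $\zeta\in\mathfrak g_{\mathbb C}$ is $G$-conjugate to an element of a fixed Borel subalgebra $\mathfrak t_{\mathbb C}\oplus\mathfrak n$. For $\zeta$ in this subalgebra, with $\mathfrak t_{\mathbb C}$-component $\zeta_0$,
$$\phi(\zeta+h)=\phi(\zeta_0+h)\qquad(h\in\mathfrak t_{\mathbb C}).$$
Indeed, $\phi$ is $G_{\mathbb C}$-invariant, and a one-parameter subgroup fixes $\mathfrak t_{\mathbb C}$ while contracting $\mathfrak n$ to zero.

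### C.1 Band-Limit $n_+$ Suffices

By (i) and (ii), the nonzero space $\mathbb C[\partial]\Psi$ is finite-dimensional and spanned by derivatives of order at most $n_+$. It contains a common eigenfunction $e^{y\cdot\zeta}$ of the partial derivatives. By (i), $q(y)=q(x_0)$ for all invariants $q$, so $y\in Wx_0$. The Leibniz rule gives polynomials $p_\kappa$ with
$$e^{y\cdot\zeta_0}=\sum_{|\kappa|\le n_+}p_\kappa(\zeta_0)\,\partial_{\mathfrak t}^\kappa\phi(\zeta_0).$$

Let $\zeta$ be as in (iii). Then $y\cdot\zeta=y\cdot\zeta_0$ and $|\zeta_0|\le|\zeta|$. The derivatives on the right equal those at $\zeta$, so they are bounded by $C|\widetilde Y(\zeta)|$ for $L=n_+$. Since $|\widetilde Y|$ is $G$-invariant, we obtain
$$|\widetilde Y(\zeta)|\ge C^{-1}(1+|\zeta|)^{-N}e^{-r|\operatorname{Re}\zeta|}$$
on all of $\mathfrak g_{\mathbb C}$. Section A.3 now constructs the inverse.

### C.2 Integral Orbits Need Band-Limit $n_+$

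Suppose that $x_0$ is regular and that $tx_0$ is integral for some $t>0$. The vector $\xi=2\pi t\sum_{\alpha>0}\alpha^\vee$ is regular, and $e^{i\xi\cdot wx_0}=1$ for all $w$. By (i), $\Psi(i\xi+h)=\Psi(h)$. Since $\varpi(i\xi)\ne0$, the restriction of $\phi$ to $\mathfrak t_{\mathbb C}$ vanishes at $i\xi$ to order $n_+$.

The conjugation map $G_{\mathbb C}\times\mathfrak t_{\mathbb C}\to\mathfrak g_{\mathbb C}$ is a submersion at regular points. So $\phi$ itself vanishes at $i\xi$ to order $n_+$, and $K_{n_+-1}$ annihilates $e^{i\xi\cdot z}$ as well as its real part. Regular integral orbits exist, so the least $L$ in Theorem 4.1 is $n_+$.

### C.3 No Other Regular Orbit Misses a Plane Wave

Suppose that $x_0$ is regular and that $\phi$ vanishes somewhere to order at least $n_+$. By (iii), its restriction to $\mathfrak t_{\mathbb C}$ does so at some $\zeta_0$. By (i), the weights $\epsilon(w)e^{wx_0\cdot\zeta_0}$ on $Wx_0$ then annihilate all polynomials of degree less than $n_+$. The weights $\epsilon(w)$ do the same, because $\Psi$ vanishes to order $n_+$ at $0$.

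By (ii), these polynomials have codimension at most one among the functions on $Wx_0$. Hence $e^{wx_0\cdot\zeta_0}$ does not depend on $w$. It follows that $\Psi(\zeta_0+h)$ is a nonzero multiple of $\Psi(h)$, so $\Psi$ has order exactly $n_+$ at $\zeta_0$. The factor $\phi$ already accounts for this order, and therefore $\varpi(\zeta_0)\ne0$.

Fix a long root $\alpha_0$. For any long root $\alpha$, choose $w$ with $w\alpha=\alpha_0$. Comparing the exponentials for $w$ and $ws_\alpha$ gives
$$(x_0\cdot\alpha^\vee)(\alpha_0\cdot\zeta_0)\in2\pi i\,\mathbb Z.$$
Since $\alpha_0\cdot\zeta_0\neq0$, the numbers $x_0\cdot\alpha^\vee$ for long $\alpha$ have rational ratios. Every coroot is a rational combination of these $\alpha^\vee$, so a positive multiple of $x_0$ is integral. This proves Theorem 4.4. ∎
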